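# Randomising the Global Best Particle: Polynomial versus Exponential Time for Particle Swarm Optimisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle swarm optimiser (PSO) can be made globally convergent by resetting particles to random positions, but the usual proof gives only the rate of pure random search. The randomised PSO of Van den Bergh and Engelbrecht never resets the global best particle. This paper proves that, at the standard coefficients, this exemption can separate exponential from polynomial running time.

If all particles are reset in turn, a swarm of logarithmic size finds, in expected polynomial time, a point that is nearly optimal against arbitrary changes of any fixed number of coordinates. The objective must be Lipschitz, have a bounded level set, and be quantitatively non-flat along the axes, with polynomially bounded constants. As a consequence, seven classical benchmarks, including Rastrigin, Schwefel, Griewank and Ackley, are globally minimised in expected time polynomial in the dimension and in $\log(1/\epsilon)$, with the domain enforced by a penalty.

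With the exemption, exponential time is needed to approach a prescribed point, on every objective that rejects points outside a slightly enlarged search box. The guaranteed convergence PSO and its multi-start version need exponential time on a constructed function to which the polynomial bound applies.

**Keywords:** Particle swarm optimisation, runtime analysis, global convergence, curse of dimensionality

## 1. Introduction

The particle swarm optimiser (PSO) [12] moves a population of particles under random attraction towards the best positions found so far. It is mostly applied to functions of many variables with many local minima. The central theoretical question is whether it can minimise such functions in a reasonable time.

Van den Bergh and Engelbrecht [1] observed that the PSO can stagnate, and studied three remedies. The guaranteed convergence PSO (GCPSO) samples around the global best position. The multi-start PSO (MPSO) restarts the GCPSO. The randomised PSO (RPSO) periodically moves particles other than the global best one to random positions. The last two converge globally by the criterion of Solis and Wets [20], which uses only the fact that a uniform sample eventually lands near the minimiser. The resulting time bound is exponential in the dimension $n$. In the experiments of [1] the RPSO gave no benefit, and that paper closes by calling for a considerably more sophisticated strategy.

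Later work has mainly concerned local behaviour or related models. Witt [21] bounded the runtime of a one-particle GCPSO, in which the velocity plays no role, on the Sphere function. Lehre and Witt [13] obtained finite expected hitting times for a noisy PSO in one dimension. Schmitt and Wanka [19] proved almost sure convergence to local optima for a modified PSO. Global results are available for regularised models through mean-field methods [10, 4], and a small-step limit that keeps the exact best positions is derived in [2]. For the related anisotropic consensus-based method, separability is known to mitigate the curse of dimensionality [3]. No polynomial bound appears to have been published for a finite swarm that uses the standard velocity update on the multimodal benchmarks.

This paper proves such a bound for the RPSO with every particle randomised and the exemption deleted. This algorithm is called the *fully randomised PSO* (FRPSO). All results are for the coefficients used in the experiments of [1].

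1. Under the regularity conditions of Section 4, the FRPSO finds approximate minimisers over all blocks of $k$ coordinates, for fixed $k$, in expected polynomial time (Theorem 6.1). It is not told which coordinates interact.
2. On all seven test functions of [1], with the domain enforced by a penalty, it comes within $\epsilon$ of the global minimum in an expected $\mathrm{poly}(n,\log(1/\epsilon))$ evaluations, using $O(\log(n/\epsilon))$ particles (Theorem 8.1).
3. On every objective that rejects points outside a slightly enlarged box, the PSO and the RPSO need exponential time to approach a prescribed point. Deleting the exemption does not give polynomial time unless $\Omega(\log n)$ particles are randomised (Theorem 7.1).
4. On a constructed function that the FRPSO solves in polynomial time, the GCPSO and the MPSO need exponential time, for every restart rule (Theorem 7.2).

The mechanism is as follows. The two attractors of the global best particle coincide, so after a reset it returns through every length scale. Each coordinate returns at its own random speed. With inverse-polynomial probability, a few coordinates are still far away when all the others have arrived. The main obstacle is that other particles may move the attractor during this flight. Section 5 shows that they are very unlikely to move it appreciably without making progress themselves.

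Several ingredients have precedents. Cui and Zeng [6] resample the best particle in a PSO without inertia, with an asymptotic guarantee. Sweeping through scales is the basis of gradientless descent [8], and the link between coordinate-wise heavy tails and separability is discussed in [9]. Helwig and Wanka [22] proved that particles initially leave a high-dimensional box, and such roaming is studied empirically in [16].

Section 2 defines the algorithms, and Section 3 studies single trajectories. Section 4 states the conditions on the objective. The upper bounds are proved in Sections 5 and 6, and the lower bounds in Section 7. Section 8 treats the benchmarks.

## 2. Particle Swarm Optimisation

The search box is $\mathcal S=[-1,1]^n$. The objective $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is measurable and bounded on $\mathcal S$. Each of $h$ particles has a position $x_i$, a velocity $v_i$ and a personal best $y_i$. The global best is $\hat y$, and its owner is called the *leader*. An *ordinary move* is

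$$v_{ij,t+1}=wv_{ij,t}+\phi_1(y_{ij,t}-x_{ij,t})+\phi_2(\hat y_{j,t}-x_{ij,t}),\qquad x_{ij,t+1}=x_{ij,t}+v_{ij,t+1}. \tag{1}$$

Here $\phi_1,\phi_2$ are uniform on $[0,c]$ and drawn independently for every $i,j,t$. Throughout,

$$w=0.729844,\qquad c=1.4961798 .$$

Initially, positions are uniform on $\mathcal S$ and velocities are uniform on $[-\nu,\nu]^n$, all independently, and $y_i=x_i$. Any $0\le\nu\le1$ is allowed, including $\nu=0$.

### 2.1. Randomised Particles

Figure 1 restates the pseudo code of [1, Figure 6], with the inertia weight included. There are $s\le h$ randomised particles. The case $s=0$, in which step 1 is omitted, is the original PSO.

> In iteration $t=0,1,2,\dots$:
>
> 1. If $t\ge1$, let $i=1+(t\bmod s)$. **Unless $i$ is the leader**, replace $x_i$ by a uniform sample from $\mathcal S$. Keep $v_i$ and $y_i$.
> 2. Evaluate all positions. Update the personal and global bests on strict improvement.
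> 3. Move all particles by equation (1).
>
> **Figure 1.** The RPSO. The FRPSO has $s=h$ and omits the words in bold.

The symbol $x_{i,t}$ denotes the point evaluated in iteration $t$. The bests $y_{i,t}$, $\hat y_t$ and the history $\mathcal F_t$ are taken just after that evaluation.

### 2.2. Guaranteed Convergence and Multi-start

The GCPSO has no resets, and its leader moves by

$$x_{t+1}=\hat y_t+wv_t+\rho_tu_t,\qquad v_{t+1}=x_{t+1}-x_t, \tag{2}$$

with $u_t$ uniform on $[-1,1]^n$. The radius starts at $\rho_0\le1$ and is determined by the past pattern of improvements of $\hat y$. It increases only directly after an improvement, and then at most doubles. This covers the rule of [1] with any thresholds. The MPSO restarts the GCPSO from a fresh initial state, at times chosen by any rule.

### 2.3. Notation

The maximum norm is $\|\cdot\|$, and $|\cdot|_2$ is the Euclidean or operator norm. The letter $C$ denotes sufficiently large absolute constants, which may change from line to line. A set has *thickness* at most $\beta$ if it meets every axis-parallel line in Lebesgue measure at most $\beta$.

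## 3. Particle Trajectories

Fix one coordinate and a reference point $p$. In terms of $z=x-p$, consecutive ordinary moves satisfy

$$z_{m+1}=a_mz_m-wz_{m-1}+e_m,\qquad z_{-1}=z_0-v_0, \tag{3}$$

where $a_m=1+w-\phi_1-\phi_2$ and $e_m=\phi_1(y-p)+\phi_2(\hat y-p)$. The coefficient $a_m$ has a triangular density on $[\bar a-c,\bar a+c]$, where $\bar a=1+w-c\approx0.2337$. This density is at most $1/c$, and it is bounded away from zero on $[-1,1]$. The recursion is called *free* if $e_m=0$.

### 3.1. Stability and Spread

The first lemma is a form of the known order-2 stability of these coefficients [11, 17]. Put $Q(z,u)=z^2-0.2zu+0.565u^2$, which is positive definite.

**Lemma 3.1.** *Suppose that in (3) each $a_m$ is independent of $(z_m,z_{m-1})$ and $|e_m|\le e$. Then $N_m=(E\,Q(z_m,z_{m-1}))^{1/2}$ satisfies $N_m\le0.95^{m/2}N_0+40e$.*

**Proof:** Since $Ea^2=\bar a^2+c^2/6$, expansion gives, to five decimals,

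$$0.95\,Q(z,u)-E\,Q(az-wu,z)=0.00404z^2+0.00511zu+0.00408u^2 .$$

This form is positive definite. By Minkowski's inequality, $N_{m+1}\le\sqrt{0.95}\,N_m+e$, and iteration gives the claim. ■

**Lemma 3.2.** *Condition on the past, and consider an ordinary move from $x$ to $x'$.*

*(a) If $B$ has thickness at most $\beta$, then $\Pr(x'\in B)\le\beta/\max\{\|y-x\|,\|\hat y-x\|\}$. A uniform sample lies in $B$ with probability at most $\beta$.*

*(b) Let $D_j=(|y_j-x_j|+|\hat y_j-x_j|)/2$. For every real $p$, $\Pr(|x'_j-p|\ge1.19D_j)\ge0.01$.*

**Proof:** For (a), fix all random numbers except the one that multiplies the largest distance. Then $x'$ is uniform on an axis-parallel segment whose length is $c>1$ times that distance. The statement for uniform samples follows from Fubini's theorem.

For (b), write $x'_j-p=\mu+(\phi_1-c/2)(y_j-x_j)+(\phi_2-c/2)(\hat y_j-x_j)$. With probability at least $0.01$, both random terms have the sign of $\mu$ and both centred coefficients have modulus at least $0.4c$. Finally, $0.8c>1.19$. ■

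### 3.2. The Flight after a Reset

Let $M\ge\max\{n,10\}$, and let $p,v\in\mathbb R^n$ satisfy $\|p\|,\|v\|\le M$. The *free flight from $(p,v)$* starts from $z_0=U-p$ and $z_{-1}=z_0-v$, with $U$ uniform on $\mathcal S$. It then follows the free recursion independently in each coordinate. Note that $\|z_m\|\le3^{m+1}M$.

The next two lemmas show that a free flight performs both sparse global jumps and local descent.

**Lemma 3.3.** *Let $\zeta$ have at most $k$ non-zero entries, where $k\ge1$, and let $\|\zeta\|\le2M$. There is an $m\le C\log M$ with $\Pr(\|z_m-\zeta\|\le M^{-10})\ge M^{-Ck}$.*

**Proof:** Take $m=\lceil C_0\log M\rceil$ with $C_0$ large. If $\zeta_j=0$, Lemma 3.1 gives

$$\Pr(|z_{j,m}|>M^{-10})\le CM^{22}\,0.95^m\le 1/(2n).$$

Now let $\zeta_j\ne0$, and drop the index $j$. By Lemma 3.2(b), with probability at least $0.01^{m-1}/2$ one has $|z_0|\ge1/2$ and $|z_{l+1}|\ge1.19|z_l|$ for all $0\le l<m-1$. On this event $|z_{m-1}|\ge20M$, so

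$$a^*=(\zeta+wz_{m-2})/z_{m-1}$$

has modulus at most $0.72$. If $a_{m-1}$ lies within $3^{-m}M^{-11}$ of $a^*$, then $|z_m-\zeta|\le M^{-10}$. This coordinate therefore succeeds with probability at least $M^{-C}$. Independence of the coordinates completes the proof. ■

**Lemma 3.4.** *Let $g\in\mathbb R^n\setminus\{0\}$ and $0<\sigma\le1$. With probability at least $M^{-C}$, there is an $m\le C\log(M/\sigma)$ such that*

$$\|z_m\|\le\sigma\quad\text{and}\quad\langle g,z_m\rangle\le-M^{-C}\sigma\|g\| .$$

**Proof:** Let $\Pi_{j,m}$ be the matrix product that maps $(z_{j,1},z_{j,0})$ to $(z_{j,m},z_{j,m-1})$. These matrix sequences are independent and identically distributed over $j$, and independent of $(z_1,z_0)$. Each starting pair has Euclidean norm at most $10M$.

Put $\sigma'=\sigma/(400M)$, and let $m^*$ be the first $m$ with $\max_j|\Pi_{j,m}|_2\le\sigma'$. By Lemma 3.1, $m^*\le C\log(M/\sigma)$ with probability at least $1/2$.

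Fix $j$ with $|g_j|=\|g\|$. By symmetry, with probability at least $1/(2n)$ this time bound holds and coordinate $j$ attains the maximum at $m^*$. The inverse of each one-step matrix has norm at most $3$. Hence $|\Pi_{j,m^*}|_2\ge\sigma'/3$, and one row of this matrix has norm at least $\sigma'/5$.

Condition on all the matrices and on the other starting pairs. One of $\langle g,z_{m^*}\rangle$ and $\langle g,z_{m^*-1}\rangle$ is then an affine function of $(z_{j,1},z_{j,0})$ whose gradient has norm at least $\|g\|\sigma'/5$. The region $|z_{j,0}|\ge1/2$ has probability at least $1/2$, and the pair has density at most $1$ there. A strip of width $1/(80M)$ removes at most $1/4$ of this probability. Therefore, with probability at least $1/(8n)$, the time bound holds and one of the two inner products has modulus at least

$$b=\|g\|\sigma'/(800M).$$

This event is determined by the flight up to the stopping time $m^*$. Condition now on that history only, and let $\mu_i$ be the conditional mean of $\langle g,z_{m^*+i}\rangle$, for $i\ge-1$. Adding two consecutive instances of $\mu_{i+1}=\bar a\mu_i-w\mu_{i-1}$ gives

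$$\mu_{i+3}+(1-\bar a)\mu_{i+2}+(w-\bar a)\mu_{i+1}+w\mu_i=0 .$$

All four coefficients are positive. So if $\mu_i\ge b$, one of the next three means is at most $-b/4$. Thus $\mu_i\le-b/4$ for some $-1\le i\le3$.

For this $i$, $\|z_{m^*+i}\|\le270M\sigma'\le\sigma$, so the inner product has modulus at most $n\sigma\|g\|$. It is consequently at most $-b/8$ with conditional probability at least $b/(8n\sigma\|g\|)\ge M^{-C}$. ■

## 4. Conditions on the Objective Function

Let $f^*=\inf f$ and $L_0=\{x:f(x)\le\sup_{\mathcal S}f\}$. All personal bests lie in $L_0$. Define the *block gain*

$$G_k(x)=f(x)-\inf\{f(x'):x'\text{ differs from }x\text{ in at most }k\text{ coordinates}\}.$$

The changes may be of any size, so $G_k$ can be large at a local minimiser. The following conditions use a size parameter $P\ge\max\{n,10\}$ and an exponent $r\ge1$.

**(A1) Regularity.** $L_0\subseteq[-P,P]^n$ and $\sup_{\mathcal S}f-f^*\le P$. Moreover, $|f(x)-f(x')|\le P\|x-x'\|$ whenever $x\in L_0$ and $\|x-x'\|\le1$.

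**(A2) Non-flatness.** For every interval $I$ of length $\eta\le1$, the set $\{x\in L_0:f(x)\in I\}$ has thickness at most $P\eta^{1/r}$.

**(A3) Block improvability.** $G_k(x)\ge\min\{1,f(x)-f^*\}^2/P$ on $L_0$.

**(A4) Non-degenerate minimiser.** On the Euclidean ball of radius $1/P$ about a global minimiser $x^*$, the function is $C^2$ with Hessian eigenvalues in $[1/P,P]$. Outside this ball, $f\ge f^*+P^{-4}$.

The lower bounds use a different condition. An objective is *confined* if $L_0\subseteq\mathcal S^+=[-1.01,1.01]^n$. This includes the common convention $f=+\infty$ outside $\mathcal S$.

A continuous function given on $\mathcal S$ is extended to $\mathbb R^n$ by

$$f(x)=f(\bar x)+\Lambda\sum_j(|x_j|-1)_+,\qquad\Lambda=100\big(1+\max_{\mathcal S}f-\min_{\mathcal S}f\big), \tag{4}$$

where $\bar x$ is the nearest point of $\mathcal S$. The extension is confined and has the same minimisers.

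It suffices to check (A1)–(A3) within $\mathcal S$, at the cost of a polynomial increase in $P$. This is clear for (A1). For (A2), each axis-parallel line gains only two linear pieces, of slope $\pm\Lambda$. For (A3), $G_k(x)$ is at least the block gain of $\bar x$ within $\mathcal S$, and also at least $1/n$ times the penalty.

## 5. Interaction between the Particles

This section concerns the FRPSO, with $L_0\subseteq[-P,P]^n$ and $h\ge C$. Time is divided into *epochs* $(t_0,t_0+3h]$. Probabilities within an epoch are conditional on $\mathcal F_{t_0}$.

### 5.1. Velocities

Let $W_t=\sum_{i,j}Q(x_{ij,t},x_{ij,t}-v_{ij,t})$. Between resets, Lemma 3.1 applies with $p=0$ and $e=3P$. A reset changes a value $Q^{1/2}$ to at most $C(1+Q^{1/2})$, and each particle is reset three times in an epoch. Hence, for an absolute constant $C_1\ge1$,

$$E[W_{t_0+l}\mid\mathcal F_{t_0}]\le C_1\,0.95^l\,W_{t_0}+W^*,\qquad W^*=C_1nhP^2,\quad 0\le l\le3h. \tag{5}$$

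Call the epoch *calm* if $W_{t_0}\le4W^*$, and put $M=(hP)^2$. By (5) and Markov's inequality, all velocities in a calm epoch have norm at most $M$ with probability at least $1/2$.

**Lemma 5.1.** *Let $A$ be a target set, and consider the epochs that start before $\hat y$ has entered $A$. Suppose that each calm one is "successful" with conditional probability at least $q$, and that at most $N$ of them can be successful. Then the expected number of these epochs is at most $2N/q+1$.*

**Proof:** Since $h\ge C$, the expected change of $W$ over an epoch is at most $-W_{t_0}/2+W^*$. This is at most $W^*$ for a calm epoch, and at most $-W^*$ otherwise. Also, $W\ge0$ and $W_0\le W^*$. By optional stopping and monotone convergence, the expected number of non-calm epochs exceeds that of calm epochs by at most one. The latter is at most $N/q$. ■

### 5.2. Progress or Stillness

Write $F=f(\hat y_{t_0})$. For $\eta>0$, let $B=\{x:F-\eta\le f(x)\le F\}$. The epoch *makes progress* if $f(\hat y_{t_0+3h})<F-\eta$. Put $t_1=t_0+h$, let $\tau$ be the leader at time $t_1$, and let $p=\hat y_{t_1}$.

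The following lemma takes the place of the usual stagnation assumption. It holds for any positions and velocities at time $t_0$.

**Lemma 5.2.** *Let $\delta,\kappa\in(0,1]$, and suppose that $B$ has thickness at most $\kappa^2\delta$. Except with probability $Ch^3\kappa$, either the epoch makes progress, or*

$$\|\hat y_t-p\|,\ \|y_{\tau,t}-p\|\le Ch(\delta+Pw^h)\qquad\text{for }t_1\le t\le t_0+3h.$$

**Proof:** Call $(i,t)$ a *hit* if $x_{i,t}\in B$. For every particle $i$ and every $t$ in the epoch, exclude the following events.

- (a) The pair $(i,t)$ is a hit, and $x_{i,t}$ is a reset sample.
- (b) The pair $(i,t)$ is a hit by an ordinary move, although $x_{i,t-1}$ was further than $\kappa\delta$ from one of its two attractors.
- (c) The point $x_{i,t}$ lies within $\kappa\delta$ of $\hat y_{t-1}$, or of some $x_{l,t}$ with $l\ne i$, although it is a reset sample or $\|x_{i,t-1}-\hat y_{t-1}\|>\delta$.

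By Lemma 3.2(a), the events (a) and (b) each have probability at most $\kappa$. Given $\mathcal F_{t-1}$, the new positions are independent. The union of the $h$ cubes in (c) has thickness at most $2h\kappa\delta$, so (c) has probability at most $2h\kappa$. The total excluded probability is at most $Ch^3\kappa$.

Suppose that none of these events occurs and that there is no progress. Every new global best is then a hit. Let $D_t$ be the largest $\|v_{i,t}\|$ among the hits at time $t$, or zero if there is none. By (a) and (b), $D_t\le2P+1$, and every hit $(i,t)$ satisfies

$$\|x_{i,t}-\hat y_{t-1}\|\le\delta+D_t. \tag{6}$$

In particular, $\|\hat y_t-\hat y_{t-1}\|\le\delta+D_t$.

Consider a hit $(i,t+1)$ with $t>t_0$. By (a) and (b),

$$\|v_{i,t+1}\|\le w\|v_{i,t}\|+3\delta,\qquad\|x_{i,t}-\hat y_t\|\le\kappa\delta .$$

If $(i,t)$ is also a hit, then $\|v_{i,t}\|\le D_t$. Otherwise, $\hat y_t$ is either $\hat y_{t-1}$ or some $x_{l,t}$ with $l\ne i$. By (c), the point $x_{i,t}$ was then reached by an ordinary move from within $\delta$ of $\hat y_{t-1}$. This gives $\|v_{i,t}\|\le D_t+3\delta$. In both cases,

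$$D_{t+1}\le wD_t+6\delta .$$

Hence $D_t\le3Pw^h+23\delta$ for $t>t_1$. Summing the steps of $\hat y$ proves the bound for $\hat y_t$. Finally, $y_{\tau,t_1}=p$, and each later personal best of $\tau$ is a hit, so (6) proves the bound for $y_{\tau,t}$. ■

The properties of a free flight can now be transferred to the swarm.

**Lemma 5.3.** *There is an absolute constant $C_2$ with the following property. Let the epoch be calm, let $A$ be a target set, and let $\theta,q\in(0,1]$. Suppose that:*

*(i) for all $p'\in B\setminus A$ and $\|v\|\le M$, the free flight from $(p',v)$ has, with probability at least $q$, a time $m<h$ such that $f<F-\eta$ at all points within $\theta$ of $p'+z_m$;*

*(ii) both $w^h$ and the thickness of $B$ are at most $\theta(q/M)^{C_2}$.*

*Then, with probability at least $q/4$, the epoch makes progress or $\hat y_{t_1}\in A$.*

**Proof:** Particle $\tau$ is reset at a time $t_2\in(t_1,t_1+h]$, and then makes $h-1$ ordinary moves. Use its reset sample and its subsequent coefficients to construct the free flight from $(p,v_{\tau,t_2})$. These random numbers are independent of $p$ and $v_{\tau,t_2}$. With probability at least $q/2$, therefore, either $p\notin B\setminus A$ or the flight succeeds as in (i). In the first case the conclusion already holds.

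For $m<h$, the error $x_{\tau,t_2+m}-p-z_m$ solves (3) with zero initial data. Take $\kappa=(q/M)^{C_2/3}$ and $\delta=\theta\kappa$. By (ii), Lemma 5.2 applies. Let $\delta'$ be the distance bound in that lemma.

Truncate the forcing terms to $[-3\delta',3\delta']$. This changes nothing when the second alternative of Lemma 5.2 holds. By Lemma 3.1, the solution with truncated forcing exceeds $\theta$, in some coordinate at some $m<h$, with probability at most $Cnh(\delta'/\theta)^2$.

The exceptional probabilities add up to at most $Ch^3\kappa+Cnh^3P^2\kappa^2$, which is at most $q/4$ for large $C_2$. Outside these events, if the flight succeeds and there is no progress, then particle $\tau$ evaluates a point with $f<F-\eta$. This is a contradiction. ■

## 6. Global Convergence of the FRPSO

**Theorem 6.1.** *Assume (A1) and (A2). Let $1\le k\le n$ and $h\ge Ck\log P$. The expected number of iterations until the FRPSO has $G_k(\hat y_t)\le1/P$ is at most $(hP)^{Ckr}$.*

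Any smaller tolerance is obtained by increasing $P$.

**Proof:** The bound is proved for the smaller target $A=\{G_k\le P^{-14}\}$. Let $q=M^{-Ck}$ be the probability in Lemma 3.3, and put

$$\theta=M^{-10},\qquad\eta=\big(\theta(q/M)^{C_2}/P\big)^r=M^{-O(kr)} .$$

Let $p'\in B\setminus A$. There is a point $x'\in L_0$ that differs from $p'$ in at most $k$ coordinates and has $f(x')<F-P^{-14}$. By (A1), $f<F-\eta$ within distance $2\theta$ of $x'$. Lemma 3.3 with $\zeta=x'-p'$ therefore gives condition (i) of Lemma 5.3.

The thickness bound in (ii) follows from (A2). Since $k\le P$, the assumption on $h$ makes $h$ a large multiple of $k\log M$. This ensures both $m<h$ and the bound on $w^h$.

Each calm epoch thus reaches $A$, or lowers $f(\hat y)$ by more than $\eta$, with probability at least $q/4$. There can be at most $P/\eta+1$ such epochs up to the hitting time. Lemma 5.1 completes the proof. ■

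**Theorem 6.2.** *Assume (A1)–(A4), with $1\le k\le n$. Let $0<\epsilon<1$ and $h\ge C(k\log P+\log(1/\epsilon))$. The expected number of iterations until the FRPSO has $f(\hat y_t)\le f^*+\epsilon$ is at most $(hP)^{Ckr}$.*

For fixed $k$ and $r$, and the smallest admissible $h$, this is polynomial in $P$ and $\log(1/\epsilon)$.

**Proof:** Let $A=\{f\le f^*+\epsilon\}$, and consider a calm epoch with $\Delta=F-f^*>\epsilon$.

If $\Delta>P^{-6}$, take $\eta$ as in Theorem 6.1. By (A3), every point of $B$ has $G_k\ge P^{-13}/4>P^{-14}$, so the previous argument applies.

If $\Delta\le P^{-6}$, take $\eta=\Delta M^{-C_3}\le\Delta/2$, with $C_3$ chosen below. By (A4), $B$ lies within Euclidean distance $1/(2P)$ of $x^*$. Strong convexity shows that $B$ has thickness at most $2\sqrt{2P\eta}$. It also shows that $g=\nabla f(p')$ satisfies $|g|_2^2\ge\Delta/P$ for $p'\in B$, and hence $\|g\|\ge\sqrt\Delta/P$.

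Let $\gamma=M^{-C}$ be the factor in Lemma 3.4, and put

$$\sigma=\gamma\sqrt\Delta/M^2,\qquad\theta=\gamma\sigma/(2n).$$

With probability at least $q=M^{-C}$, the flight contains a point $z_m$ as in that lemma. For $\|e\|\le\theta$, the point $p'+z_m+e$ lies in the ball of (A4), and

$$f(p'+z_m+e)\le f(p')-\tfrac12\gamma\sigma\|g\|+2P^2\sigma^2<F-\sigma^2 .$$

Both $\sigma$ and $\theta$ are at least $\sqrt\Delta\,M^{-C}$. A large absolute constant $C_3$ therefore gives $\eta\le\sigma^2$ and the thickness bound of Lemma 5.3. Since $\Delta>\epsilon$, the assumption on $h$ gives $m<h$ and the bound on $w^h$.

With probability at least $M^{-C}$, the gap is thus multiplied by at most $1-M^{-C_3}$. This can happen at most $M^{C_3}\log(1/\epsilon)+1$ times before $A$ is reached. Apply Lemma 5.1 to both kinds of progress together, and use $\log(1/\epsilon)\le h$. ■

Theorem 6.2 covers, with $k=1$ and $r=2$, every $C^2$ function with minimiser in $\mathcal S$ whose Hessian eigenvalues lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. The orientation of the Hessian is irrelevant.

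Theorem 6.1 also gives a global guarantee for coupled multimodal functions that need not satisfy (A3). The argument is the separator analysis of local search [5, 15].

**Corollary 6.3.** *Let $f(x)=\sum_j\psi_j(x_j)+\sum_{jl\in\mathcal E}\psi_{jl}(x_j,x_l)$, where $0\le\psi_{jl}\le1$ and $\mathcal E$ is the edge set of a planar graph of bounded degree. Assume (A1) and (A2) with $P=\mathrm{poly}(n)$ and fixed $r$. For every fixed $\epsilon>0$, the FRPSO with a suitable $h=O(\log n)$ reaches $f(\hat y)\le f^*+\epsilon n$ in expected polynomial time.*

**Proof:** By [14], a planar graph has $O(n/\sqrt k)$ vertices whose removal leaves components of size at most $k$. For some $k=O(\epsilon^{-2})$, the coordinates can thus be partitioned into blocks of size at most $k$, with at most $\epsilon n/6$ edges between blocks.

Let $x'$ be any point. For each block separately, replace that block of $x$ by the block of $x'$, and add up the resulting decreases of $f$. The sum differs from $f(x)-f(x')$ by at most $3$ for each edge between blocks. Hence $f(x)-f^*\le nG_k(x)+\epsilon n/2$. Apply Theorem 6.1 with $P\ge2/\epsilon$. ■

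## 7. Lower Bounds for the Earlier Algorithms

Call two points *separated* if they differ by at least $1.8$ in at least $n/1600$ coordinates. If the two attractors of a particle are separated, then $D_j\ge0.9$ in those coordinates. Since $1.19\cdot0.9>1.01$, Lemma 3.2(b) gives, for any position and velocity,

$$\Pr(\text{the next ordinary move lands in }\mathcal S^+\mid\text{past})\le0.99^{n/1600}. \tag{7}$$

### 7.1. Random Particle Approach

**Theorem 7.1.** *There is an absolute $c_0>0$ such that the following holds for all sufficiently large $n$, every confined $f$ and every $x^*\in\mathbb R^n$.*

*(a) Run the RPSO, with any $0\le s\le h$, for $T$ iterations, where $hT\le e^{c_0n}$. With probability at least $1-e^{-c_0n}$, every personal best differs from $x^*$ by more than $0.2$ in at least $n/2$ coordinates throughout the run.*

*(b) If the exemption of the leader is deleted but $s\le c_0\log n$, the same holds with $c_0n$ replaced by $\sqrt n$ in both exponents.*

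**Proof:** Call a point *near* $U$ if it differs from $U$ by at most $0.05$ in all but $n/1600$ coordinates. Attach an independent uniform sample to each pair $(i,t)$, to be used if particle $i$ is initialised or reset at time $t$.

Two such samples differ by at least $1.9$ in a given coordinate with probability $1/400$. By Hoeffding's inequality and a union bound, the following hold except with exponentially small probability:

- any two samples differ by at least $1.9$ in at least $3n/1600$ coordinates;
- every sample differs from $x^*$ by more than $0.25$ in at least $0.7n$ coordinates.

Points near different samples are then separated, and points near any sample are far from $x^*$ as required.

The *solo run* from a sample is the motion that the particle would have if it started there as leader, stayed leader and was never reset. It uses the particle's velocity at that time and its own later coefficients. By Lemma A.1 in Appendix A and a union bound, the personal bests of all solo runs stay near their starting samples, except with exponentially small probability. Using (7), exclude also every ordinary move into $\mathcal S^+$ by a particle with separated attractors. For small $c_0$, the total excluded probability is at most $e^{-c_0n}$.

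For (a), it follows by induction that each personal best is near a sample of its own particle. Indeed, while this holds, every non-leader has separated attractors. Since $f$ is confined, a non-leader can then improve its personal best, or take the lead, only at a reset sample. The leader is never reset, so it follows the solo run from the sample at which it took the lead.

For (b), the only new case is a leader that is reset without improving its personal best $p$. Until it improves, loses the lead or is reset again, its position is $p+z_m$, where $z_m$ follows the free recursion and $m<s$.

In each coordinate, $|z_{j,0}|\ge0.9$ with probability at least $0.1$. Apply Lemma 3.2(b) $m-1$ times with centre $p_j$, and once with centre $0$. For $m\ge1$, this shows that the coordinate lies outside $[-1.01,1.01]$ with probability at least $0.1\cdot0.01^m$. Thus

$$\Pr(p+z_m\in\mathcal S^+)\le\exp(-0.1\cdot0.01^sn)\le\exp(-n^{3/4}).$$

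After these events are also excluded, the induction goes through unchanged. ■

### 7.2. Multi-start Approach

Let $d(\xi)=\big||\xi|-0.95\big|$ and $\psi=\min\{2000d^2,5\}+d^2/100$. On $\mathcal S$, define

$$\Psi(x)=\sum_j\psi(x_j),\qquad f(x)=\Psi(x)-(1-\Psi(x))_+\frac{\#\{j:x_j>0\}}n, \tag{8}$$

and extend $f$ by (4). The set $R=\{x\in\mathcal S:\Psi(x)<1\}$ has one component for each sign vector. The minimum $f^*=-1$ is attained at $(0.95,\dots,0.95)$.

**Theorem 7.2.** *The function (8) satisfies (A1)–(A4) with $k=1$, $r=2$ and $P=\mathrm{poly}(n)$. There is an absolute $c_0>0$ such that, for all sufficiently large $n$, the GCPSO and the MPSO find no value below $f^*+0.4$ within $e^{c_0n}$ evaluations, with probability at least $1-e^{-c_0n}$. This holds for every swarm size and restart rule.*

**Proof:** Along an axis-parallel line in $\mathcal S$, the function is continuous and consists of boundedly many quadratic pieces with second derivative at least $1/50$. This gives (A1) and (A2). Near the minimiser $f=2\Psi-1$, and outside its component of $R$ the gap is at least $1/n$. This gives (A4).

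Moving the worst coordinate to the nearer of $\pm0.95$ gains at least $\Psi/n$. If $\Psi\le1/2$, reversing a negative coordinate gains at least $1/(2n)$, and if there is no such coordinate the gap is $2\Psi$. This gives (A3).

By a union bound over restarts, it suffices to treat one GCPSO run. Each exceptional event below has probability $e^{-\Omega(n)}$, so union bounds over times and particles are permitted for small $c_0$.

*Only the initial leader improves.* For each particle, consider the run that it would make alone under (2). This run is independent of the other initial positions. The mean of $\psi$ is below $4.7$, so the initial value is at most $4.8n$, apart from an exceptional event. Every best position in this run then has at least $0.04n$ coordinates of modulus at least $0.9$.

In each such coordinate, another particle's initial position has the opposite sign and modulus at least $0.9$ with probability $0.05$. By Hoeffding's inequality, the two points are separated apart from an exceptional event. By (7), no other particle ever improves. It remains to study the leader alone.

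*The first component entered is poor.* The initial distribution, rule (2), the set $R$ and the values of $f$ outside $R$ are invariant under coordinate sign changes. The first point evaluated in $R$ therefore has a uniform sign vector. Apart from an exceptional event, at most $0.6n$ of its signs are positive, and $f\ge-0.6$ on its component. From then on $\hat y\in R$, because $R=\{f<1\}$.

*The component never changes.* With $\rho_t\ge2$, a move lands in $\mathcal S^+$ with probability at most $0.6^n$. So it may be assumed that $\rho_t<4$ throughout.

Put $z=x-\hat y$. Without the noise term, (2) maps $(z,v)$ to $(wv,wv-z)$ after a failure, and to $(0,wv-z)$ after an improvement. Both maps contract the norm

$$\max\{|v|,\ |z|/0.9,\ |wv-z|/0.9\}$$

by the factor $0.95$, since $w(1+(1-w)/0.9)<0.95$. Treating the initial velocity as one more noise term, it follows that

$$x_t-\hat y_{t-1}=\sum_{l<t}\alpha_{t,l}\rho_lu_l,\qquad|\alpha_{t,l}|\le C\,0.95^{t-l}.$$

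The scalar $\alpha_{t,l}$ depends only on the pattern of improvements between $l$ and $t$.

A move between components of $R$ has norm at least $1$, and at least half of its coordinates lie within $C/\sqrt n$ of $\{0,\pm1.9\}$. Let $m=\lfloor n^{1/4}\rfloor$. The terms with $l<t-m$ contribute at most $1/n$. So one of the last $m$ coefficients $\alpha_{t,l}\rho_l$ must have modulus at least $1/(2m)$.

Condition on the history before these last $m$ noise terms. Each of the at most $2^m$ subsequent patterns fixes their coefficients. If one coefficient has modulus at least $1/(2m)$, the corresponding sum has independent coordinates with density at most $m$. A change of component at time $t$ thus has probability at most

$$2^m\,2^n\,(Cn^{-1/4})^{n/2}\le e^{-n}.$$

A union bound over $t$ completes the proof. ■

## 8. Benchmark Functions

The test functions of [1] are the following.

| Name | $f(x)$ |
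|---|---|
| Sphere | $\sum_jx_j^2$ |
| Rosenbrock ($n$ even) | $\sum_{j\le n/2}[100(x_{2j}-x_{2j-1}^2)^2+(1-x_{2j-1})^2]$ |
| Quadric | $\sum_j(\sum_{l\le j}x_l)^2$ |
| Rastrigin | $\sum_j(x_j^2-10\cos2\pi x_j+10)$ |
| Griewank | $1+\sum_jx_j^2/4000-\prod_j\cos(x_j/\sqrt j)$ |
| Schwefel | $\sum_jx_j\sin\sqrt{\lvert x_j\rvert}+418.9829n$ |
| Ackley | $20+e-20e^{-0.2\varrho}-\exp(\frac1n\sum_j\cos2\pi x_j)$, where $\varrho^2=\frac1n\sum_jx_j^2$ |

Each is taken on a centred cube of fixed side that contains its usual minimiser in the interior, with $[-500,500]^n$ for Schwefel. The cube is rescaled to $\mathcal S$, and the function is extended by (4). Constants in this section may depend on the side of the cube.

**Theorem 8.1.** *On each of these functions, for $0<\epsilon<1/2$, the FRPSO with $h=\lceil C\log(n/\epsilon)\rceil$ reaches $f^*+\epsilon$ in an expected $\mathrm{poly}(n,\log(1/\epsilon))$ evaluations. For a sufficiently small constant $\epsilon$, the PSO and the RPSO need $e^{\Omega(n)}$ evaluations with probability $1-e^{-\Omega(n)}$.*

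**Proof:** The conditions of Theorem 6.2 are checked with $k\le2$, fixed $r$ and $P=\mathrm{poly}(n)$. Condition (A1) is immediate.

*Condition (A2).* Sphere and Quadric are strongly convex along each axis-parallel line. For the other functions, the restriction to such a line is, up to an additive constant, a member of one of finitely many families $u(\vartheta,\xi)$. Each family is continuous and globally subanalytic on a compact set that does not depend on $n$. Rastrigin and Schwefel need no parameter. The others use the following parameters $\vartheta$:

- for Rosenbrock, the partner coordinate;
- for Griewank, $1/\sqrt j$ and the product of the other cosines;
- for Ackley, the contributions of the other coordinates to the two averages.

In each case include $\lambda=1/n$ as a further parameter, ranging over $[0,1]$. When $\lambda>0$, no member is constant on an interval. This is because each formula is analytic and non-constant on each open half-line.

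Globally subanalytic sets form a polynomially bounded o-minimal structure [7]. Two consequences are used. A definable family of subsets of $\mathbb R$ has a bounded number of components. A positive non-decreasing definable function on $(0,1]$ is at least $\ell^r/C$ at $\ell$, for some $r$ and $C$.

Apply the second fact to the least oscillation of $u(\vartheta,\cdot)$ over all intervals of length $\ell$ and all parameters with $\lambda\ge\ell$. This quantity is positive by compactness. The preimage of an interval of length $\eta$ therefore has boundedly many components, each of length at most $Cn\eta^{1/r}$.

*Condition (A3).* Sphere, Rastrigin, Schwefel and Rosenbrock are sums over disjoint blocks of size at most two, so $f-f^*\le nG_2$.

For Quadric, $\sum_jx_j\partial_jf=2f$. Choose $j$ with $x_j\partial_jf\ge2f/n$. Multiplying $x_j$ by $1-t$ gains at least $2tf/n-Cnt^2$. The choice $t=\min\{1,f\}/(Cn^2)$ gives (A3).

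For Ackley, setting the coordinate of largest modulus to zero worsens neither term and gains at least $\varrho/(Cn)$. Since $f\le C\varrho$, this gives $G_1\ge f/(Cn)$.

For Griewank, set the coordinate of largest modulus to zero. If the product is then negative, also set to zero one coordinate with a negative cosine. The new product is at least the modulus of the old one, so $G_2\ge|x|_2^2/(4000n)$. The inequality $1-\prod b_j\le\sum(1-b_j)$ for $b_j\in[-1,1]$ gives $f\le|x|_2^2$, and (A3) follows.

*Condition (A4).* Each of the first six functions has a unique interior minimiser, at which the Hessian is bounded below by a positive constant. The third derivatives nearby are polynomially bounded, and $f-f^*\ge|x-x^*|_2^2/C$ on the cube. This gives (A4).

For Ackley, apply Theorem 6.2 to $f^2$ with tolerance $\epsilon^2$. The run is unchanged, because $f\ge0$. On the cube $f\ge\varrho/C$, and near the origin $f^2$ is $C^2$ with Hessian $(32/n)(I+O(\varrho))$. Conditions (A1)–(A3) pass to $f^2$, with $r$ doubled.

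Finally, these growth bounds show that $f-f^*\ge1/C$ at every point that differs from $x^*$ by more than $0.2$ in half of the rescaled coordinates. Theorem 7.1(a) gives the lower bound. ■

## 9. Conclusions

Resetting all particles in turn, including the leader, gives the standard velocity update a polynomial-time global guarantee on a class of functions that contains the classical benchmarks. No step-size control or stagnation detection is needed. On these benchmarks, a number of particles of order $\log n$ is both necessary and sufficient for the FRPSO to reach a small constant accuracy in polynomial time. None of the four algorithms studied in [1] is polynomial on the whole class.

The results have clear limits. The polynomial degrees obtained are large, so they do not predict performance at practical budgets. The guarantees for multimodal functions rely on structure aligned with the coordinate axes, along which swarms are known to prefer to move [18]. The lower bounds assume confinement, and the bound for the GCPSO and the MPSO is proved for the function (8), not for the benchmarks. Determining the true degree, and its dependence on $w$ and $c$, would allow these coefficients to be chosen by running time.

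## A. A Leader That Is Never Reset

A solo run starts with position and personal best equal to a uniform sample $U$, and with a velocity independent of $U$. It makes ordinary moves with both attractors at its personal best. The objective influences the run only through the *pattern* of improvements, which carries one bit per step. The next lemma shows that this is too little information to steer many coordinates.

**Lemma A.1.** *There are absolute constants $c_1,c_2>0$ with the following property for all sufficiently large $n$. Let $f$ be confined and $T\le e^{c_1n}$. With probability at least $1-e^{-c_2n}$, every personal best in the first $T$ steps of a solo run differs from $U$ by at most $0.05$ in all but $n/1600$ coordinates.*

**Proof:** *Contraction under a fixed pattern.* Start the free recursion from $z_0=0$, $z_{-1}=-1$, and put $V_m=z_m-z_{m-1}$. The moments $A_m=Ez_m^2$ and $B_m=Ez_mz_{m-1}$ obey

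$$A_{m+1}=(\bar a^2+c^2/6)A_m-2\bar awB_m+w^2A_{m-1},\qquad B_{m+1}=\bar aA_m-wB_m .$$

For $m=1,\dots,8$, this gives, to three decimals,

$$EV_m^2=0.533,\ 0.512,\ 0.642,\ 0.405,\ 0.568,\ 0.388,\ 0.475,\ 0.374 .$$

For $m\ge9$, the inequality $(z-u)^2\le2.46\,Q(z,u)$ and Lemma 3.1 give $EV_m^2\le1.39\cdot0.95^m$. Hence $EV_m^2\le0.99^m$ for all $m\ge1$.

An improvement sets the offset $z$ to zero and keeps the velocity. Suppose that a fixed pattern is imposed after an improvement at which the velocity is $v$. The offset evaluated $l$ steps later is then $\Gamma_{j,l}v_j$ in coordinate $j$. The sequences $(\Gamma_{j,l})_l$ are independent over $j$. Multiplying over the independent stretches between improvements gives

$$E\,\Gamma_{j,l}^2\le C\,0.99^l. \tag{9}$$

*Early improvements.* Let $m_1$ be the time of the first improvement. Put $\ell=\lceil\alpha n\rceil$, with $\alpha>0$ so small that $2^\ell\le0.99^{-n/6400}$ for large $n$. There are at most $T2^\ell$ choices of $m_1$ and of a set of improvement times in $[m_1,m_1+\ell]$ that contains $m_1$. Each choice defines a displacement $Z$ of the personal best that is independent of $U$.

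If more than $n/3200$ entries of $Z$ exceed $0.03$ in modulus, then $\Pr(U+Z\in\mathcal S^+\mid Z)\le0.99^{n/3200}$. All personal bests lie in $\mathcal S^+$. So, except with probability $T\,0.99^{n/6400}$, every personal best up to time $m_1+\ell$ is within $0.03$ of $U$ in all but $n/3200$ coordinates.

*The velocity at time $m_1$.* Let $K=0.99^{-\ell/8}$. By Lemma 3.2(a), a move that starts further than $K$ from the attractor lands in $\mathcal S^+$ with probability at most $3/K$. Thus $\|v_{m_1}\|\le K+3$, except with probability $3T/K$.

*Late improvements.* Count time from the stopping time $m_1$. For $m=\ell,2\ell,4\ell,\dots$, call coordinate $j$ *active* in $[m,2m)$ if $|\Gamma_{j,l}|>0.99^{l/4}$ for some $l$ in that range. Under a fixed pattern, (9) bounds the probability of this by $C\,0.99^{m/2}$. At most $4^m$ patterns are relevant. The probability that any of them has $1000$ active coordinates is therefore at most

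$$4^m\big(Cn\,0.99^{m/2}\big)^{1000}\le e^{-m}.$$

Outside these events, at most $1000(1+\log_2T)$ coordinates are active at any point of the actual run. This is at most $n/3200$ for small $c_1$. After time $m_1+\ell$, every other coordinate of the personal best moves by a total of at most

$$(K+3)\sum_{l\ge\ell}0.99^{l/4}\le0.02 .$$

Together with the bound for early improvements, this proves the stated closeness to $U$. For small $c_1$, all the exceptional probabilities are exponentially small in $n$. ■
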